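# OPTIMAL BREGMAN REGULARIZATION OF THE PROXIMAL POINT METHOD AT REGULAR SOLUTIONS OF QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the choice of a smooth Bregman function can achieve in the proximal point method, with constant parameter, for monotone quasi-equilibrium problems. At a smooth nondegenerate solution where the constraints move to first order, we find the exact set of attainable convergence factors. Some Bregman function gives a factor below one if and only if a determinant is positive and the modes dictated by the constraints are stable. We then consider polytopes cut by linear equations with a moving right-hand side. Suppose that such a solution is unique, has stable dictated modes, and can be approached by feasible steps from every point. Then, for each $\varepsilon>0$, one Bregman function gives linear convergence from all starting points outside a set of relative volume $\varepsilon$. The constraint sets need not have a common point, and no contraction is assumed. The functions constructed depend on the problem.

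2020 *Mathematics Subject Classification.* 90C33, 65K15, 93B55.

*Key words and phrases.* Quasi-equilibrium problem, proximal point method, Bregman distance, convergence factor, eigenvalue assignment.

## 1. Introduction

Given a closed convex set $X\subset\mathbb R^n$ and a bifunction $f$ vanishing on the diagonal, the equilibrium problem (EP) asks for $x^*\in X$ with $f(x^*,y)\ge0$ for all $y\in X$; see Blum and Oettli [3]. In a quasi-equilibrium problem (QEP) the feasible set depends on the unknown, and one seeks

$$x^*\in C(x^*)\quad\text{with}\quad f(x^*,y)\ge0\quad\forall y\in C(x^*).\tag{1.1}$$

The proximal point method (PPM) for monotone EP was studied by Moudafi [14] and Iusem and Sosa [11], and its Bregman version by Burachik and Kassay [4]. Santos and Souza [18] carried the method over to QEP. Dias Júnior, Santos and Souza [7] then introduced the Bregman version for QEP, in which $x^{k+1}$ solves the EP on $C(x^k)$ for the bifunction

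$$f(x,y)+\gamma_k\langle\nabla\varphi(x)-\nabla\varphi(x^k),y-x\rangle .\tag{1.2}$$

They proved that cluster points solve (1.1), provided that

$$S^*=\Big\{x\in\bigcap_{z\in X}C(z):\ f(x,y)\ge0\ \ \forall y\in\bigcup_{z\in X}C(z)\Big\}\ne\emptyset .$$

They also reported experiments suggesting that Bregman regularization does better than Euclidean regularization.

Two questions remain. When can the method converge if $S^*=\emptyset$? This is already the case in the test problem of [7], whose constraint sets are parallel segments. And how much can be gained by choosing $\varphi$? The theorem of [7] has the same conclusion for every $\varphi$, so it cannot distinguish between them.

Other methods avoid $S^*$ through smallness conditions, such as the contraction condition of Nesterov and Scrimali [15] or the calmness bounds of Jardim, Sagastizábal and Solodov [12]. Newton-type methods use derivatives of the constraints at each step [8]. To our knowledge, neither question has been answered for (1.2).

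We address both for a constant parameter and for $C^2$ functions $\varphi$ with positive definite Hessian. We consider *regular* solutions, which are smooth and nondegenerate, and which are *moving*: some displacement tangent to the active constraints shifts them to first order. To such a solution we attach a determinant ratio $\Delta$, a dimension $r\le n$, and the spectral radius $\rho_0$ of the modes dictated by the constraints. Our results are the following.

1. **The optimal factor (Theorem 3.4).** If $\Delta<0$, the linearized iteration is unstable for every $\varphi$. If $\Delta>0$, the infimum of the local convergence factor over all $\varphi$ is
$$\max\{\rho_0,\ 1-\Delta^{1/r}\},$$
and every larger factor is attained by a quadratic function. If $\rho_0=0$ and $\Delta>1$, one fixed quadratic function gives $n$-step superlinear convergence. This can happen when the Euclidean method diverges for every choice of parameters.

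2. **Generic problems (Corollary 3.6).** Consider a compact smooth QEP with fewer than $n$ inequality constraints satisfying Slater's condition. After almost any small affine perturbation of the data, some quadratic function makes the method converge linearly near some solution.

3. **Distant starting points (Theorem 4.3).** Let $C(x)=\{y\in X:Ly=b(x)\}$ with $X$ a polytope. Suppose the solution is unique, regular and moving, with $\rho_0<1$. If *any* rule with $x^{k+1}\in C(x^k)$ converges to it from every point, then for each $\varepsilon>0$ there is one $\varphi$ for which (1.2) converges linearly from all starting points outside a set of relative volume $\varepsilon$.

These are results on the scope of the method, and they give no complexity bound. The function in the first result depends on derivatives at the solution, and the one in the third also depends on paths leading to it. Monotone quasi-variational inequalities with linear constraints are PPAD-hard [1], so an efficient general construction should not be expected.

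Our approach treats $\varphi$ as a feedback controller for the relation $x^{k+1}\in C(x^k)$. It acts through differences of consecutive states, like the delayed feedback of Pyragas [17]. The obstruction $\Delta<0$ is the analogue of Ushio's odd number limitation [20], for which Yamamoto, Hino and Ushio [21] proved a converse using dynamic controllers. A similar index condition appears for games in [6]. Here no extra states are available, and part of the gain must be symmetric positive definite. We borrow the assignment of eigenvalues in two stages from Kimura [13], and low-gain integral control from Davison [5]. Optimal polynomials with coinciding roots also appear in [2].

Section 2 collects definitions and algebraic tools. Section 3 treats the local theory and Section 4 the nonlocal theory. Section 5 gives examples, including the test problem of [7].

## 2. Preliminary

### 2.1. Basic concepts

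Throughout, $X$ is closed and convex with nonempty interior, and each $C(x)\subset X$ is nonempty, closed and convex. As in [7], $f:X\times X\to\mathbb R$ is continuous, vanishes on the diagonal, is convex in its second argument, and is monotone: $f(x,y)+f(y,x)\le0$.

By a *Bregman function* we mean a function that is $C^2$ near $X$ and has positive definite Hessian on $X$. A matrix $P$, symmetric or not, is positive semidefinite if $\langle P\xi,\xi\rangle\ge0$ for all $\xi$. For a vector $u$ and a linear functional $\ell$, we write $u\ell$ for the map $\xi\mapsto\ell(\xi)u$. Linear convergence means R-linear convergence.

### 2.2. Regular solutions

Let $x^*$ solve (1.1). Suppose that $f$ has a $C^2$ extension to a neighborhood of $(x^*,x^*)$, and put $F(x)=\nabla_yf(x,x)$. Suppose also that, for $x\in X$ and $y\in\mathbb R^n$ near $x^*$,

$$y\in C(x)\iff g_i(x,y)\le0\ \ (i\le m_1),\qquad g_i(x,y)=0\ \ (m_1<i\le m).$$

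Here $g$ is $C^2$, $g(x^*,x^*)=0$, and $g_i(x,\cdot)$ is convex, and affine if $i>m_1$. Put $A=D_yg(x^*,x^*)$ and $B=D_xg(x^*,x^*)$.

If $A$ has full row rank, there is a unique multiplier $\lambda^*$ with $F(x^*)+A^\top\lambda^*=0$. With derivatives taken at the solution, define

$$P=F'+\sum_i\lambda_i^*\nabla^2_{yy}g_i,\qquad Q=\sum_i\lambda_i^*D_x\nabla_yg_i .$$

Let $Z=\ker A$ and $A^\dagger=A^\top(AA^\top)^{-1}$. Let $\Pi=I-A^\dagger A$ be the orthogonal projection onto $Z$, and set

$$E=\Pi(P+Q)+A^\dagger(A+B),\qquad P_0=\Pi P|_Z .$$

**Definition 2.1.** The solution $x^*$ is *regular* if it has the description above, $A$ has full row rank, $\lambda_i^*>0$ for $i\le m_1$, and $E$ is invertible. It is *moving* if $B|_Z\ne0$.

The conditions on $A$ and $E$ together say exactly that the Karush–Kuhn–Tucker matrix

$$\begin{pmatrix}P+Q&A^\top\\A+B&0\end{pmatrix}\tag{2.1}$$

is invertible. Convexity gives $f(x,y)\ge\langle F(x),y-x\rangle$, so $F$ is monotone on $X$ near $x^*$. Hence $P$ and $P_0$ are positive semidefinite.

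Let
$$W=\sum_{j\ge0}(A^\dagger B)^jZ,\qquad r=\dim W.$$
Since $E-I-A^\dagger B$ has range in $Z$, the space $W$ is the smallest $E$-invariant subspace containing $Z$. The solution is moving exactly when $W\neq Z$. Let $\rho_0$ be the spectral radius of the map induced by $-A^\dagger B$ on $\mathbb R^n/W$, with $\rho_0=0$ if $W=\mathbb R^n$. Finally, put

$$\Delta=\frac{\det(E|_W)}{\det P_0}.$$

If $\det P_0=0$, we read this as $\pm\infty$ according to the sign of the numerator.

**Remark 2.2.** If a regular solution lies in $S^*\cap\operatorname{int}X$, then each $g_i(\cdot,x^*)$ has a local maximum at $x^*$, so $B=0$. Thus a moving solution in $\operatorname{int}X$ never belongs to $S^*$.

### 2.3. Eigenvalue assignment

We use two forms of the classical pole assignment theorem; see [19].

- **(A1)** If a real functional $\ell$ annihilates no complex eigenvector of a real operator $Y$, then $Y+u\ell$ has any prescribed list of real eigenvalues for a suitable real $u$.
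- **(A2)** The subspace $W_0=\sum_jM^j\operatorname{im}N$ does not change when $M$ is replaced by $M+NK$. For some $K$, the map $M+NK$ is nilpotent on $W_0$.

**Lemma 2.3.** *Let $Y$ be invertible and let $\ell$ annihilate no complex eigenvector of $Y$. For each list of real eigenvalues with product $\det Y$, there is $u\in\ker\ell$ such that $(I+u\ell)Y$ has these eigenvalues.*

*Proof.* Apply (A1) to the functional $\ell Y$. Comparing determinants gives $1+\ell(u)=1$. □

**Lemma 2.4.** *Let $\psi\ne0$ be a functional on $\mathbb R^p$, and let $N_0,N_1:\ker\psi\to\mathbb R^p$ be linear. For a dense set of real symmetric $H$, the equation*
$$Ht=N_0t+\zeta N_1t$$
*has no solution with $\zeta\in\mathbb C$, $0\ne t\in\mathbb C^p$ and $\psi(t)=0$.*

*Proof.* The case $p=1$ is trivial. Let $p\ge2$, and let $\mathcal S$ be the space of complex symmetric matrices. For $t\ne0$, the map $H\mapsto Ht$ sends $\mathcal S$ onto $\mathbb C^p$. Indeed, if $u^\top t=1$, then $yu^\top+uy^\top-(y^\top t)uu^\top$ sends $t$ to $y$.

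The solutions $([t],\zeta,H)$ therefore form an algebraic set over $\mathbb P^{p-2}\times\mathbb C$ with fibers of dimension $\dim\mathcal S-p$. This set has dimension $\dim\mathcal S-1$. Its projection to $\mathcal S$ lies in the zero set of a nonzero polynomial, and such a polynomial cannot vanish on an open set of real symmetric matrices. □

The following result is the algebraic core of the local theory.

**Proposition 2.5.** *Let $W$ be a real space of dimension $r$, and let $Z$ be a nonzero proper subspace with an inner product. Let $E$ be invertible on $W$, with no proper invariant subspace containing $Z$. Let $P_0$ be positive semidefinite on $Z$, and let $\mu_1,\dots,\mu_r>0$ satisfy*
$$\mu_1\cdots\mu_r\det P_0<\det E .$$
*Then there are a symmetric positive definite $H_0$ on $Z$ and an invertible $U$ on $W$ such that*
$$(U-I)W\subset Z,\qquad U^{-1}|_Z=P_0+H_0,$$
*and $UE$ has eigenvalues $\mu_1,\dots,\mu_r$.*

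*Proof.* We use induction on the codimension of $Z$. Note that $(U-I)W\subset Z$ implies $\det U=\det(U|_Z)$.

*Codimension one.* Write $Z=\ker\ell$. Since $Z$ is not invariant, $\psi=\ell E|_Z\ne0$, and $E$ maps $\ker\psi$ into $Z$. Apply Lemma 2.4 with $N_0=-P_0$ and $N_1=E$. It gives a small symmetric positive definite $H_0$ with $\det(P_0+H_0)<\det E/\prod\mu_i$ such that

$$(P_0+H_0)t=\zeta Et,\qquad\psi(t)=0,\qquad t\ne0\tag{2.2}$$

has no complex solution.

Identify $\psi$ with a vector of $Z$. Adding $s\psi\psi^\top$ to $H_0$ does not affect (2.2), and multiplies $\det(P_0+H_0)$ by $1+s\langle(P_0+H_0)^{-1}\psi,\psi\rangle$. The inner product here is positive. A suitable $s>0$ therefore gives $\det(P_0+H_0)=\det E/\prod\mu_i$.

Let $U_1$ equal $(P_0+H_0)^{-1}$ on $Z$ and the identity on a complement of $Z$. Suppose $U_1Et=zt$ with $t\neq0$ and $\ell(t)=0$. Then $z\ne0$ and $Et=z(P_0+H_0)t$, so $\psi(t)=0$ and $t$ solves (2.2). This is impossible. Since $\det(U_1E)=\prod\mu_i$, Lemma 2.3 gives $u\in Z$ such that $U=(I+u\ell)U_1$ has the required properties.

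*Codimension at least two.* The subspace $\{v:(E-\mu_rI)v\in Z\}$ has dimension at least $\dim Z$. It differs from $Z$, because $Z$ is not invariant. Hence $Ev=\mu_rv+t$ for some $v\notin Z$ and $t\in Z$. Choose a functional $\ell$ that vanishes on $Z$ and has $\ell(Ev)=1$, and put $U_1=I-t\ell$. Then $U_1Ev=\mu_rv$.

On $W/\mathbb Rv$, the map induced by $U_1E$ has determinant $\det E/\mu_r$. The space $Z$ embeds in this quotient with codimension one less. A proper invariant subspace containing $Z$ would lift to a proper $E$-invariant subspace containing $Z$, so none exists. The induction hypothesis gives $\bar U$ and $H_0$ for the list $\mu_1,\dots,\mu_{r-1}$. Lift $\bar U$ to $U_2$ with $U_2v=v$ and $(U_2-I)W\subset Z$, and take $U=U_2U_1$. □

## 3. Bregman regularized PPM near a solution

We study the method of [7] with a constant parameter, which we absorb into $\varphi$.

**Algorithm 3.1** (Bregman PPM).

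**Step 0:** Select a Bregman function $\varphi$ and a point $x^0\in X$.

**Step 1:** From $x^k$, find $x^{k+1}\in C(x^k)$ such that
$$f(x^{k+1},y)+\langle\nabla\varphi(x^{k+1})-\nabla\varphi(x^k),y-x^{k+1}\rangle\ge0\quad\forall y\in C(x^k).\tag{3.1}$$

**Step 2:** Increase $k$ by one and repeat Step 1.

**Remark 3.2.** By monotonicity and strict convexity, (3.1) has at most one solution, denoted $T_\varphi(x^k)$. The fixed points of $T_\varphi$ are the solutions of (1.1). If $X$ is compact, $T_\varphi$ is defined on all of $X$ by Ky Fan's inequality [9]. If in addition $C$ is continuous, $T_\varphi$ has closed graph and is therefore continuous.

We first linearize the iteration.

**Proposition 3.3.** *Let $x^*$ be regular and $H=\nabla^2\varphi(x^*)$. Near $x^*$, the map $T_\varphi$ is defined and extends to a $C^1$ map on a neighborhood in $\mathbb R^n$, with*
$$T_\varphi'(x^*)=I-U_HE,\qquad U_H=\big[I+\Pi(P+H-I)\big]^{-1}.$$

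*Proof.* Consider the system
$$F(y)+\nabla\varphi(y)-\nabla\varphi(x)+D_yg(x,y)^\top\lambda=0,\qquad g(x,y)=0 .$$
Its derivative in $(y,\lambda)$ at $(x^*,x^*,\lambda^*)$ is invertible, since $P+H$ is positive definite and $A$ has full row rank. Thus it has a $C^1$ solution $(y(x),\lambda(x))$, with $\lambda_i(x)>0$ for $i\le m_1$. For $x\in X$, convexity shows that $y(x)$ solves (3.1).

Differentiating, $\xi^+=y'(x^*)\xi$ satisfies
$$\Pi(P+H)(\xi-\xi^+)=\Pi(P+Q)\xi,\qquad A(\xi-\xi^+)=(A+B)\xi .$$
Multiply the second equation by $A^\dagger$ and add it to the first. □

We call the spectral radius $\rho(\varphi)$ of $T'_\varphi(x^*)$ the *convergence factor*. If $\rho(\varphi)<1$, all sequences starting near $x^*$ converge to it, with $\limsup_k\|x^k-x^*\|^{1/k}\le\rho(\varphi)$. For $x^*\in\operatorname{int}X$ this bound is sharp [16, §10.1], and $\rho(\varphi)>1$ makes $x^*$ unstable.

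Our first main result lists all the possible factors.

**Theorem 3.4.** *Let $x^*$ be a regular moving solution.*

i) *If $\Delta<0$, then $T_\varphi'(x^*)$ has a real eigenvalue larger than $1$ for every Bregman function $\varphi$.*

ii) *If $\Delta>0$, the values of $\rho(\varphi)$ over all Bregman functions are exactly*
$$\big\{\max\{\rho_0,s\}:\ s\ge0,\ \ s>1-\Delta^{1/r}\big\}.$$
*Each of them is attained by a quadratic function.*

*Proof.* Let $H_0=\Pi H|_Z$. The map $U_H-I$ has range in $Z$, and $U_H^{-1}|_Z=P_0+H_0$. Hence $W$ is invariant under $T'_\varphi(x^*)$, and the induced map on $\mathbb R^n/W$ is that of $-A^\dagger B$. Therefore $\rho(\varphi)=\max\{\rho_0,s\}$, where $s=\max|z_i|$ and $z_1,\dots,z_r$ are the eigenvalues on $W$. Moreover,

$$\prod_{i=1}^r(1-z_i)=\frac{\det(E|_W)}{\det(P_0+H_0)} .\tag{3.2}$$

For $\tau>0$ we have $\det(P_0+\tau H_0)>0$ and
$$\frac{d}{d\tau}\log\det(P_0+\tau H_0)=\operatorname{tr}\big(H_0(P_0+\tau H_0)^{-1}\big)>0 .$$
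So $\det(P_0+H_0)>\det P_0\ge0$.

If $\Delta<0$, the product (3.2) is negative, which forces a real $z_i>1$. This proves i).

If $\Delta>0$, the product lies in $(0,\Delta)$. When $s<1$ it is at least $(1-s)^r$, so $s>1-\Delta^{1/r}$. When $s\ge1$ this inequality is trivial.

Conversely, let $s\ge0$ and $s>1-\Delta^{1/r}$. If $s<1$, take all $\mu_i=1-s$. If $s\ge1$, take $\mu_1=1+s$ and the other $\mu_i$ positive and small; note that $r\ge2$. In both cases $\prod\mu_i<\Delta$ and $\max|1-\mu_i|=s$.

Take $U$ and $H_0$ from Proposition 2.5, and extend $U$ by the identity on $W^\perp$. The equation $U_H=U$ reads
$$\Pi H=U^{-1}-I+\Pi-\Pi P .$$
The right side has range in $Z$ and equals $H_0$ on $Z$. So the equation prescribes the first block row of a symmetric matrix $H$ on $Z\oplus Z^\perp$, with diagonal block $H_0$. Taking a large multiple of the identity as the remaining diagonal block makes $H$ positive definite. The function $\varphi(x)=\frac12\langle Hx,x\rangle$ has factor $\max\{\rho_0,s\}$. □

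**Remark 3.5.** For a regular moving solution, the theorem has the following consequences.

(a) Some $\varphi$ has $\rho(\varphi)<1$ if and only if $\rho_0<1$ and $\Delta>0$.

(b) Some $\varphi$ always has $\rho(\varphi)>1$, even if $f$ is strongly monotone.

(c) If $\rho_0=0$ and $\Delta>1$, some quadratic $\varphi$ makes $T'_\varphi(x^*)$ nilpotent. Then $\|x^{k+n}-x^*\|=o(\|x^k-x^*\|)$ near $x^*$.

(d) Suppose $W=\mathbb R^n$ and $P_0$ is invertible. Setting $H=0$ in Proposition 3.3 gives the derivative $S'$ of the unregularized iteration, and $\Delta=\det(I-S')$. The factor of that iteration is decided by its worst eigenvalue. When $\Delta>0$, the optimal Bregman factor is decided by the geometric mean of the moduli of the eigenvalues of $I-S'$.

We next show that the favorable case is typical.

**Corollary 3.6.** *Let $X$ be compact and let $f,g_1,\dots,g_l$ be $C^2$ near $X\times X$, with $l<n$ and each $g_i(x,\cdot)$ convex. Suppose that each set $C(x)=\{y\in X:g(x,y)\le0\}$ lies in $\operatorname{int}X$ and contains a point $y$ with $g(x,y)<0$. Replace $f$ and $g$ by*
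$$f(x,y)+\langle a,y-x\rangle\quad\text{and}\quad g(x,y)+Gx+h .$$
*For almost every sufficiently small $(a,h,G)$, all solutions are regular and have $W=\mathbb R^n$, and at least one has $\rho(\varphi)<1$ for some quadratic $\varphi$.*

*Proof.* By compactness, small perturbations preserve the hypotheses. For each index set $\mathcal I$, consider the $C^1$ map
$$(x,\lambda,G)\mapsto\big(-F(x)-D_yg_{\mathcal I}(x,x)^\top\lambda,\ \ -g_{\mathcal I}(x,x)-G_{\mathcal I}x,\ \ G\big)$$
between spaces of equal dimension. A perturbed solution with active set $\mathcal I$, together with a multiplier, gives a preimage of $(a,h_{\mathcal I},G)$. At a noncritical preimage the matrix (2.1) is invertible, and the critical values form a null set by Sard's theorem.

Two further sets in the domain are null, so their images are null. The first is the set where some $\lambda_i=0$. The second is the set where $A$ has full row rank and $W\ne\mathbb R^n$. To see this, fix $x$. Then $Z\ne0$ since $l<n$, and $W\ne\mathbb R^n$ is an algebraic condition on $G$. It fails for some $G$, because $A^\dagger B$ can be any map into $Z^\perp$, including one whose powers carry a vector of $Z$ through a basis of $Z^\perp$. Fubini's theorem completes the proof of the first assertion.

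By Slater's condition $C$ is continuous. For the Euclidean $\varphi$, the map $T_\varphi:X\to\operatorname{int}X$ is thus continuous, and $I-T_\varphi$ has degree $1$. Hence some solution has $\det(U_HE)>0$, that is, $\Delta>0$. If it has an active constraint, then $Z\ne W$ and Theorem 3.4 applies. Otherwise $P=E$ is invertible, and $T'_\varphi=(P+H)^{-1}H$ is small for small $H$. □

## 4. Bregman regularized PPM from distant starting points

In this section $X$ is a polytope and

$$C(x)=\{y\in X:Ly=b(x)\},\tag{4.1}$$

where $L:\mathbb R^n\to\mathbb R^l$ is linear and onto, and $b:X\to L(X)$ is continuous. Linear inequalities with moving right-hand sides take this form after slack variables are added. Regularity refers to the equations in (4.1) and the active facets of $X$. We make two assumptions.

- **(H1)** $x^*$ is a regular moving solution with $\rho_0<1$ and $\Delta>0$.
- **(H2)** For each $y^0\in X$ there is a sequence with $y^{k+1}\in C(y^k)$ and $y^k\to x^*$.

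The algorithm commutes with affine changes of coordinates, and (H1) is invariant under them by Remark 3.5(a). We may thus take $x^*=0$ and write
$$x=(t,w),\qquad t=(v,\sigma).$$
Here $w=Lx$, the vector $\sigma$ consists of the slacks of the active facets, and $v$ parametrizes $Z$. Near $0$ we have $X=\{\sigma\ge0\}$. Also $b(0)=0$, $F_v(0)=0$ and $F_\sigma(0)>0$. Put $\Omega=L(X)$. The slices $X_w=\{t:(t,w)\in X\}$ depend continuously on $w\in\Omega$ by Hoffman's bound [10].

All points of $C(x)$ have the same $w$, so (3.1) involves only $\nabla_t\varphi$. This allows us to use different functions of $t$ on different slices. For smooth $\phi,\phi^+$ that are strongly convex in $t$, define the step $x\mapsto x^+$ by $w^+=b(x)$, $t^+\in X_{w^+}$ and

$$f(x^+,(t',w^+))+\langle\nabla_t\phi^+(x^+)-\nabla_t\phi(x),\,t'-t^+\rangle\ge0\quad\forall t'\in X_{w^+}.\tag{4.2}$$

As in Remark 3.2, this step is well defined and continuous.

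We begin with the function to be used near $w=0$. Put $M=D_wb(0)$ and $N=D_vb(0)$, so that $N\ne0$, and let $M_K=M+NK$. If $I-M_K$ is invertible, then $e=v-Kw$ is a linear coordinate on
$$\mathcal M=\{(v,0,w):w=Nv+Mw\}.$$
Let $R_K$ be the matrix of $F_v'(0)|_{\mathcal M}$ in this coordinate.

**Proposition 4.1.** *Under (H1), there are a matrix $K$ and a symmetric positive definite $H$ such that $M_K$ has spectral radius below $1$ and all eigenvalues of $H^{-1}R_K$ equal $1$.*

*Proof.* Let $W_0=\sum_jM^j\operatorname{im}N$. On $\mathbb R^l/W_0$, every $M_K$ has spectral radius at most $\rho_0$. By (A2), choose $K_0$ with $M_{K_0}$ nilpotent on $W_0$.

In our coordinates, $E\xi=(F_v'(0)\xi,\ \xi_\sigma,\ \xi_w-b'(0)\xi)$. Substituting $v=e+K_0w$ and taking a Schur complement gives
$$\det E=\det R_{K_0}\,\det(I-M_{K_0}).$$
By (H1), $\det E>0$. Hence $\det R_{K_0}>0$.

By nilpotency, there is a functional $\psi$ that is nonzero on $W_0$ and vanishes on $M_{K_0}W_0$. Since $W_0=\operatorname{im}N+M_{K_0}W_0$, the functional $\ell=\psi N$ is nonzero.

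For $u\in\ker\ell$, let $K=K_0+u\psi$. Then $M_K$ maps $W_0$ into $W_0\cap\ker\psi$, and agrees with $M_{K_0}$ on that subspace. So $M_K$ is nilpotent on $W_0$, and its spectral radius is below $1$.

On $\mathcal M$, write $e_0=v-K_0w$. Then $w=M_{K_0}w+Ne_0$, so $w\in W_0$ and $\psi(w)=\ell(e_0)$. Therefore $e=(I-u\ell)e_0$, and
$$R_K=R_{K_0}(I+u\ell).$$
By Lemma 2.4, choose $H$ positive definite so that $\ell$ annihilates no eigenvector of $Y=H^{-1}R_{K_0}$. Rescale $H$ so that $\det Y=1$. Lemma 2.3 gives $u\in\ker\ell$ for which all eigenvalues of $(I+u\ell)Y$ equal $1$. This matrix is similar to $H^{-1}R_K$. □

Fix these $K$ and $H$, and put
$$q(x)=\tfrac12\langle He,e\rangle+\tfrac12\|\sigma\|^2,\qquad e=v-Kw .$$
The next result gives a region of attraction that does not shrink as the weight of $q$ grows.

**Proposition 4.2.** *Under (H1), there are a norm $|\cdot|$ on $\mathbb R^l$ and $\theta<1$ such that, for every small $a>0$, there are $\eta,\tau_0>0$ with the following property. Let $0<\tau\le\tau_0$, $x^0\in X$, $|w^0|\le a$ and $q(x^0)\le\eta$. Then the sequence given by (4.2) with $\phi=\phi^+=q/\tau$ converges linearly to $0$, and $|w^k|\le\theta a$ for $k\ge1$.*

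*Proof.* We label points by $(e,\sigma,w)$. All constants below are independent of $\tau$. For $x$ near $0$ and $\tau$ small, the step is given by

$$w^+=b(x),\qquad e^+=e-\tau H^{-1}F_v(x^+),\qquad\sigma^+=\big(\sigma-\tau F_\sigma(x^+)\big)_+ .\tag{4.3}$$

Indeed, the right side is $O(\tau)$-Lipschitz in $x^+$ and has size $O(\|x\|)$ at $x^+=0$. So (4.3) has a solution of size $O(\|x\|)$. This solution satisfies the optimality conditions of (4.2), and is therefore the step.

Since $F_\sigma(0)>0$, we have $0\le\sigma^+\le\sigma$ and
$$\delta:=\|\sigma\|_1-\|\sigma^+\|_1\ge\tau\|\sigma\|_1 .$$

Choose the norm on $\mathbb R^l$ so that $\|M_K\|<\theta_1<1$. Near $0$, the map $b$ is then a $\theta_1$-contraction in $w$ for fixed $(e,\sigma)$, with a $C^1$ fixed point $\bar w(e,\sigma)$. Put
$$z=w-\bar w(e,\sigma),\qquad G(e)=H^{-1}F_v(e,0,\bar w(e,0)).$$
The matrix $I-G'(0)=I-H^{-1}R_K$ is nilpotent. Hence, in a suitable norm, $|e-G(e)|\le|e|/2$ near $0$, and so $|e-\tau G(e)|\le(1-\tau/2)|e|$.

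From (4.3) we obtain
$$|w^+-\bar w(e,\sigma)|\le\theta_1|z|,\qquad|e^+-e|=O(\tau|e|+\tau|z|+\delta).$$
The distance from $x^+$ to $(e,0,\bar w(e,0))$ is $O(|e^+-e|+\|\sigma\|_1+|z|)$. It follows that, for some constant $c$,
$$|e^+|\le(1-\tau/2+c\tau^2)|e|+c\tau|z|+c\delta,$$
$$|z^+|\le(\theta_1+c\tau)|z|+c\tau|e|+c\delta .$$
For small $\tau$, the function $V=|e|+\sqrt\tau\,|z|+3c\|\sigma\|_1$ therefore satisfies
$$V^+\le(1-\tau/3)V .$$
We also have $|w^+|\le\theta_1|w|+O(V)$, and initially $V=O(\sqrt\eta+\sqrt\tau\,a)$.

Let $\theta=(1+\theta_1)/2$. For small $\eta$ and $\tau_0$, induction on $k$ shows that $|w^k|\le\theta a$ for $k\ge1$ and that the iterates stay in the region where these estimates hold. The decay of $V$ gives linear convergence. □

It remains to bring distant points into this region. When the weight of the Bregman function jumps up along a step, the new iterate lands close to a point of our choice. We arrange that one such jump triggers a chain of jumps leading to $x^*$. Random weights then provide the first jump.

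**Theorem 4.3.** *Let $C$ be given by (4.1) on a polytope $X$, and assume (H1) and (H2). Let $\nu$ be a Borel probability measure on $X$ with $\nu(C(x^*))=0$, for example normalized volume, and let $\varepsilon>0$.*

i) *There is a strongly convex $\varphi\in C^\infty(\mathbb R^n)$ such that, for $x^0$ in a set of $\nu$-measure at least $1-\varepsilon$, the iterates of Algorithm 3.1 converge linearly to $x^*$ or come within $\varepsilon$ of another solution.*

ii) *If $x^*$ is the only solution, the iterates converge linearly to it on that set, and the condition $\Delta>0$ follows from the rest of (H1).*

*Proof.* **Step 1: the terminal region.** Call a function $\frac j2\|t-s\|^2$ *elementary* if $j$ is a positive integer and $s$ is rational. Consider the map $x^0\mapsto w^0$ and all maps $x^0\mapsto b(x^k)$, where $x^k$ results from $k\ge0$ steps (4.2) with a prescribed list of elementary functions. This is a countable family of continuous maps.

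Call a subset of $\mathbb R^l$ *negligible* if its preimages under all these maps are $\nu$-null. In any family of disjoint closed sets, all but countably many are negligible.

Choose $a>0$ as in Proposition 4.2, and let $O=\{w:|w|<a\}$. We require that $\partial O$ is negligible, that $\nu\{x:w\in O\}<\varepsilon/3$, and that the point with $v=Kw$, $\sigma=0$ lies in $X$ for each $w\in O$.

**Step 2: paths to $O$.** Let $p_w$ be the Euclidean projection onto $X_w$, and put $h_s(w)=b(p_w(s),w)$. This is continuous in $(s,w)$. By (H2), each $w\in\Omega$ is carried into $O$ by a finite composition of maps $h_s$. Since $O$ is open, the targets $s$ can be taken rational, and small errors at the start and at each step do no harm.

By compactness, there are a finite set $\Sigma$ of rational targets, an integer $j_0\ge1$ and $\kappa>0$ with the following property:

$(\ast)$ For each $w_0\in\Omega$ there are $s_1,\dots,s_j\in\Sigma$, with $j\le j_0$, such that every sequence in $\Omega$ with $|w_i-h_{s_i}(w_{i-1})|\le2\kappa$ for $1\le i\le j$ has $w_j\in O$.

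Let $D$ bound the distances between all points of $\Sigma\cup\bigcup_wX_w$. Consider a step (4.2) with
$$\phi=\tfrac R2\|t-s\|^2,\qquad\phi^+=\tfrac{R^+}2\|t-s^+\|^2,$$
where $s,s^+\in\Sigma$, $R\ge1$ and $R^+\ge\Lambda R$. Testing with $t'=p_{w^+}(s^+)$ gives
$$\|t^+-p_{w^+}(s^+)\|^2\le\frac{\max|f|+RD^2}{R^+}\le\frac{\max|f|+D^2}{\Lambda}.$$
Fix an integer $\Lambda\ge2$ so large that this implies
$$|b(x^+)-h_{s^+}(w^+)|\le\kappa.\tag{4.4}$$
Then fix integers $i_0$ and $J$ such that
$$\mathbb P\big(\mathrm{Bin}(i_0,\tfrac12)<j_0\big)+2i_0^2/J<\varepsilon/3 .\tag{4.5}$$

**Step 3: orbits that stay near one slice.** Consider infinite orbits of (4.2) in which $\phi=\phi^+$ is a single elementary function of weight $\Lambda^i$, with $1\le i\le Jj_0$. The target cancels, so these are orbits of the Euclidean method.

We claim that there is $\kappa_1>0$ with the following property. If the components $w^k$ of such an orbit stay in a subset of $\Omega\setminus O$ of diameter at most $\kappa_1$, then the orbit comes within $\varepsilon$ of a solution other than $x^*$.

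Otherwise, take counterexamples with diameters tending to $0$, a common weight and convergent starting points. Their limit is an orbit with $w^k=b(x^k)=\hat w\notin O$ for all $k$, which stays at distance at least $\varepsilon$ from the other solutions. This orbit is the classical PPM for a monotone EP on the compact slice $w=\hat w$. Any cluster point $\hat x$ solves that EP, by [7, Theorem 3.9] with a constant constraint map. Since $b(\hat x)=\hat w$, the point $\hat x\ne x^*$ solves (1.1), a contradiction.

**Step 4: cells and depths.** Take a grid of half-open boxes in $\mathbb R^l$ whose hyperplanes are negligible. The *ordinary cells* are the nonempty intersections of the boxes with $\Omega\setminus O$, and $O$ is the *terminal cell*. Make the grid so fine that every ordinary cell $\Gamma$ has diameter at most $\kappa_1$, and $\operatorname{diam}h_s(\Gamma)\le\kappa$ for all $s\in\Sigma$.

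The terminal cell has depth $0$. An ordinary cell $\Gamma$ has depth at most $j+1$ if, for some $s\in\Sigma$, every point of $\Omega$ within $\kappa$ of a point of $h_s(\Gamma)$ lies in a cell of depth at most $j$. Let $d(\Gamma)$ be the least such bound, and let $s(\Gamma)$ be a target that attains it.

Every cell has depth at most $j_0$. If not, take $w_0$ in a cell of larger depth, and take its targets from $(\ast)$. By the definition of depth, we can successively choose $w_i$ in a cell of depth greater than $j_0-i$, with $|w_i-h_{s_i}(w_{i-1})|\le2\kappa$. Then $w_j\notin O$, contrary to $(\ast)$.

**Step 5: priorities.** Give each ordinary cell a number $\omega(\Gamma)\in\{1,\dots,J\}$. Define its priority and its function by
$$\pi(\Gamma)=J\big(j_0-d(\Gamma)\big)+\omega(\Gamma),\qquad\phi_\Gamma=\tfrac12\Lambda^{\pi(\Gamma)}\|t-s(\Gamma)\|^2 .$$
A smaller depth means a higher priority. Give $O$ the priority $+\infty$ and the function $\phi_O=q/\tau$, where $\tau\le\tau_0$ satisfies
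$$\tau\big(\max|f|+\Lambda^{Jj_0}D^2\big)\le2\eta .$$
The *cell iteration* is (4.2) with the functions attached to the cells of $w$ and $w^+$.

Suppose that the priority increases at some step. If the new cell is ordinary, (4.4) shows that the next cell has smaller depth, so the priority increases again. Thus the orbit eventually enters $O$ from an ordinary cell. At that step, testing (4.2) with $t'=(Kw^+,0)$ gives
$$2q(x^+)/\tau\le\max|f|+\Lambda^{Jj_0}D^2 .$$
Hence $q(x^+)\le\eta$. By Proposition 4.2, all later iterates have $|w^k|\le\theta a$, and they converge linearly to $x^*$.

**Step 6: the first increase.** Choose the numbers $\omega(\Gamma)$ independently and uniformly. Fix $x^0$ with $w^0\notin O$. Say that $x^0$ *fails* if the priority never increases and the orbit never comes within $\varepsilon$ of another solution. By Step 3, a failing orbit changes cell infinitely often.

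The next cell is determined by the numbers of the cells already visited. We may therefore assign independent uniform numbers $\omega_1,\omega_2,\dots$ to the cells in order of first visit. With probability at least $1-2i_0^2/J$, the first $2i_0$ of them are distinct. Assume that they are, and that $x^0$ fails.

The priorities are nonincreasing, so a return to an earlier cell would force two different cells to have equal priorities, and hence equal numbers. The orbit therefore visits $2i_0$ different cells before any return. Its depth is nondecreasing, and must increase whenever $\omega_{2i-1}<\omega_{2i}$. So this inequality holds for fewer than $j_0$ indices $i\le i_0$.

Given distinctness, these $i_0$ events are independent and have probability $\frac12$. By (4.5), $x^0$ fails with probability less than $\varepsilon/3$. Averaging over $x^0$, we can fix the numbers $\omega(\Gamma)$ so that the failing points have $\nu$-measure less than $\varepsilon/3$.

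**Step 7: one smooth function.** Partition $\mathbb R^l$ into $O$, the boxes of the ordinary cells with $O$ removed, and a remainder carrying the function $\frac12\|t\|^2$. Let $\chi_\Gamma$ be the indicators of these pieces, mollified with radius $\delta$. Put
$$\varphi(t,w)=\sum_\Gamma\chi_\Gamma(w)\phi_\Gamma(t,w)+c_\delta\|w\|^2 .$$
The Hessian in $t$ is positive definite. For large $c_\delta$, the full Hessian is thus positive definite on a closed ball containing $X$ in its interior.

To obtain strong convexity on $\mathbb R^n$, multiply $\varphi$ by a cutoff equal to $1$ on that ball. Then add a large multiple of a smooth convex function that vanishes near $X$ and has uniformly positive definite Hessian outside the ball. This does not change $\varphi$ near $X$.

Algorithm 3.1 for this $\varphi$ agrees with the cell iteration as long as the points $w^k$ stay at distance greater than $\delta$ from $\partial O$ and the grid hyperplanes. Consider a nonfailing $x^0$ with $w^0\notin O$. Follow its cell orbit until it enters $O$ or comes within $\varepsilon$ of another solution. By negligibility, for $\nu$-almost every such $x^0$, these finitely many $w^k$ avoid $\partial O$ and the hyperplanes. After an entry into $O$, we have $|w^k|\le\theta a$. For small $\delta$, smoothing therefore loses a set of measure less than $\varepsilon/3$. The three losses add up to less than $\varepsilon$, which proves i).

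**Step 8: a unique solution.** The first claim of ii) follows from i). For the second, let $T$ be the Euclidean step, and let $p_X$ be the projection onto $X$. The continuous map $T\circ p_X:\mathbb R^n\to X$ has the single fixed point $x^*$, whose index is thus $1$.

The local extension $\tilde T$ from Proposition 3.3 takes values in the face $\sigma=0$ of $X$. So, for $s\in[0,1]$, the map $x\mapsto\tilde T((1-s)x+sp_X(x))$ has no fixed point near $x^*$ other than $x^*$. By homotopy invariance, $\det(I-\tilde T'(x^*))>0$, and hence $\det E>0$. Since $\rho_0<1$, the map induced by $E$ on $\mathbb R^n/W$ has positive determinant. Therefore $\Delta>0$. □

For affine constraints, several of the hypotheses hold automatically.

**Corollary 4.4.** *In (4.1), let $b$ be affine with $b(X)\subset\operatorname{int}L(X)$. Suppose the solution is unique, regular, moving and interior to $X$. Then, for each $\varepsilon>0$, some Bregman function makes Algorithm 3.1 converge linearly from all starting points outside a set of relative volume at most $\varepsilon$.*

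*Proof.* With $x^*=0$, the map $b$ is linear and $b(X)\subset\vartheta L(X)$ for some $\vartheta<1$. If $y\in\vartheta^kX$, then $C(y)$ meets $\vartheta^{k+1}X$. This gives (H2). Along these sequences, $w^k\equiv M^kw^0$ modulo $W_0$. Since $w^k\to0$ for all $w^0$ near $0$, we get $\rho_0<1$. Theorem 4.3 ii) applies. □

## 5. Numerical illustration

The factors in this section are computed from Proposition 3.3. We call $\varphi$ *separable* if it is a sum of functions of single coordinates. The three functions tested in [7] are separable.

**Example 5.1** ([7, Example 4.1]). Let $X=[0.1,\infty)^2$, and
$$f(x,y)=y_1-x_1+y_2^2-x_2^2,\qquad C(x)=\Big\{y\in X:y_1+y_2=1+\frac{x_1}{1+x_1}\Big\}.$$
At $x^*=(1,\frac12)$ we have $A=(1,1)$, $B=(-\frac14,0)$, $P=\operatorname{diag}(0,2)$ and $Q=0$. Thus $W=\mathbb R^2$ and $\Delta=\frac34$, and the infimum of the factors is $1-\sqrt3/2$.

With $\alpha=H_{11}-H_{12}$ and $\beta=H_{22}-H_{12}$, the eigenvalues of $I-T'_\varphi(x^*)$ are the roots of
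$$(\alpha+\beta+2)\mu^2-\big(\alpha+\tfrac34\beta+\tfrac72\big)\mu+\tfrac32 .$$
This polynomial is positive at $0$ and equals $-3\alpha/16$ at $\mu=\frac34$. Hence every separable function, with any constant parameter, has a factor above $\frac14$. The quadratic function with $H_{11}=0.92$, $H_{12}=1$ and $H_{22}=1.24$ gives the double root $\frac56$.

**Table 1.** Convergence factors for Example 5.1, with parameter $1$.

| Bregman function | Factor |
|---|---|
| Burg entropy | $0.734$ |
| Shannon entropy | $0.645$ |
| Euclidean | $0.580$ |
| The quadratic function above | $1/6\approx0.167$ |
| Infimum over all functions | $1-\sqrt3/2\approx0.134$ |

**Example 5.2.** Let $n\ge2$, $X=\mathbb R^n$, and
$$f(x,y)=\tfrac12\|y\|^2-\tfrac12\|x\|^2,\qquad C(x)=\{y:y_n=x_1+sx_n\},\quad s\ne1 .$$
The unique solution is $0$, with $W=\mathbb R^n$ and $\Delta=1-s$. For any separable function and any sequence of parameters, the iteration on the last coordinate axis is $x_n^{k+1}=sx_n^k$. Theorem 3.4 gives the following picture.

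- If $s>1$, the solution is unstable for every Bregman function with a constant parameter.
- If $s=1-\delta$ with $0<\delta<1$, separable functions have factor at least $1-\delta$, while the infimum over all functions is $1-\delta^{1/n}$.
- If $s<-1$, every separable function gives divergence from the nonzero points of that axis. Yet a suitable quadratic function reaches the solution in at most $n$ steps from every starting point, because its step is linear and nilpotent.

For instance, take $n=2$, $s=-3$ and $\varphi(x)=\frac12(3x_1^2-18x_1x_2+28x_2^2)$. The step is $x_2^+=x_1-3x_2$, $x_1^+=3x_2^+$, and two steps reach $0$.
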